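\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gpp}{g_{\mathrm{pp}}}

\title[Growth that survives a low-rank perturbation]{On the Gaussian elimination growth that survives a low-rank perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 65F05, 15A23.}

\begin{document}

\begin{abstract}
The Higham$^2$ matrices attain the maximum growth factor $2^{n-1}$ under partial pivoting, yet one row operation of size $\epsilon$ lowers their growth to at most $2+2/\epsilon$. We ask how much growth a partially pivoted matrix can retain after the best small perturbation of rank $r$. If the row order is kept, and $r$ and the perturbation size are fixed, the answer is $\gamma_r^{\,n+o(n)}$, where $\gamma_r^{\,r+1}$ is the growth rate of the maximal determinant of matrices with entries in $[-1,1]$ and $r+1$ superdiagonals. We prove that $\gamma_r^{\,r+1}\sim\sqrt{er}$, that $1.562<\gamma_1<1.612$, and that guaranteeing polynomial growth in this row order requires rank proportional to $n$. If the perturbed matrix is pivoted afresh, then for each fixed $r$ there are still matrices whose growth stays exponential under every sufficiently small perturbation of rank $r$. Small changes to $r$ columns, however, always bring the base of the exponential close to one when $r$ is large.
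\end{abstract}

\maketitle

\section{Introduction to Persistent Growth}

The accuracy of Gaussian elimination depends on the growth factor, the ratio of the largest entry that appears during elimination to the largest entry of the input. Under partial pivoting this ratio is at most $2^{n-1}$, a value attained by Wilkinson's matrix \cite{Wil}. Higham and Higham \cite{HH} described all real matrices that attain it, now called Higham$^2$ matrices, and exponential growth also occurs for sparse matrices \cite{SU,Wri}. Much work has gone into quantifying how rare large growth is, and how it responds to random noise or random multipliers \cite{HT,PQY,PM,San,SST,SY,Urs}. For instance, Gaussian noise of size $\epsilon$ yields, with high probability, growth polynomial in $n/\epsilon$ without pivoting \cite{SST}, and growth $n^{O(1)}\epsilon^{-O(\log\log n)}$ with partial pivoting \cite{Urs}. These perturbations have full rank.

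Edelman, Urschel, and Zhu \cite{EUZ} found that Higham$^2$ matrices need far less. They proved that a change of size $\epsilon$ in one entry reduces the last pivot to $O(1/\epsilon)$ unless $\epsilon$ is exponentially small. They also observed that noise in the first row alone can outperform noise in every entry, and suggested that something similar might hold for other matrices. Both of their perturbations have rank one. The matrices with the largest growth thus appear to be among the easiest to repair, which raises a different extremal question: \emph{how much growth can survive the best perturbation of rank $r$?} This is a question of rigidity, in the spirit of Valiant \cite{Val}. Low-rank perturbations have been studied as a way to improve the condition number \cite{PZ,SS,SGG}, but we know of no earlier treatment of this question for the growth factor.

We work with real matrices in exact arithmetic. Let $g(A)$ be the growth factor without pivoting, and $\gpp(A)$ the growth factor under partial pivoting, with ties broken by row index. Either is infinite if a zero pivot occurs. An invertible matrix is \emph{partially pivoted} if it has an LU factorization with $L\in\mathcal L_n$, the set of lower unitriangular matrices with entries in $[-1,1]$. As in \cite{EUZ}, we first keep the row order after perturbing. For $1\le r<n$ and $0<\epsilon\le\frac12$, set
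\[
\Gamma_r(n,\epsilon)=\sup_{\substack{A\text{ partially pivoted}\\ \|A\|_{\max}=1}}\ \ \inf_{\substack{\operatorname{rank}E\le r\\ \|E\|_{\max}\le\epsilon}} g(A+E).
\]
Running $r+1$ Wilkinson matrices side by side suggests the answer $2^{n/(r+1)}$. The truth is exponentially larger. For fixed $r$ and $\epsilon$, we prove that $\Gamma_r(n,\epsilon)^{1/n}$ converges to a constant $\gamma_r$ determined by a maximal determinant problem (Theorem \ref{thm:main}). We also solve that problem asymptotically (Theorem \ref{thm:beta}), which gives
\[
\gamma_r\le\Big(\frac{(r+2)^{r+2}}{(r+1)^{r+1}}\Big)^{\frac1{2r+2}},\qquad\quad
\gamma_r=\big((e+o(1))\,r\big)^{\frac1{2r+2}}\quad\text{as }r\to\infty .
\]
At $r=0$ the first expression is Wilkinson's constant $2$. The rate $\gamma_r$ is achieved by a random perturbation that needs no tuning to the matrix (Theorem \ref{thm:instance}).

One might hope that a second round of partial pivoting, applied to $A+E$, removes whatever growth remains. For small $E$ it need not. We construct matrices for which $\gpp(A+E)$ is exponential in $n/(r\log 2r)^3$ for \emph{every} $E$ of rank at most $r$ whose norm is below a threshold depending only on $r$ (Theorem \ref{thm:pplower}). In the other direction, for fixed $r$ and $\epsilon$, perturbing $r$ columns always brings $\gpp$ down to $\exp(O(n\log^2(2r)/r))$ (Theorem \ref{thm:ppupper}).

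\section{Low-Rank Perturbations \& Higham$^2$ Matrices}\label{sec:pert}

Here we remove all of the exponential growth of a Higham$^2$ matrix by changing its first row (Proposition \ref{prop:higham}), estimate the effect of a random low-rank term on an inverse (Lemma \ref{lem:add}), and identify the part of the growth of a given matrix that rank $r$ cannot remove (Theorem \ref{thm:instance}).

The first $j$ steps of elimination multiply $A$ by a projection $\Pi_j$. Its kernel is spanned by the first $j$ columns of $A$, and its range consists of the vectors that vanish on the first $j$ pivot rows. The growth factor is $\max_{0\le j<n}\|\Pi_jA\|_{\max}/\|A\|_{\max}$. Without pivoting, if $A=LU$, then
\begin{equation}\label{eq:proj}
\Pi_j=L\begin{pmatrix}0&0\\0&I_{n-j}\end{pmatrix}L^{-1},\qquad \Pi_jA=\begin{pmatrix}0&0\\0&S_j\end{pmatrix},
\end{equation}
where $S_j$ is the Schur complement of the leading $j\times j$ block. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, extended by zeros, and $[q]=\{1,\dots,q\}$. A Gaussian matrix has independent standard normal entries.

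By \cite[Theorem 2.2]{HH}, after scaling and a signed permutation of its rows, a Higham$^2$ matrix has $\|A\|_{\max}=1$, last column $\mathbf 1$, and $L_{ij}=-1$ for all $i>j$.

\begin{proposition}\label{prop:higham}
Let $A$ be a Higham$^2$ matrix in this form, $n\ge2$, and $\epsilon>0$. Subtract $\epsilon$ times the last row from the first row. The result $\tilde A$ is partially pivoted, with no ties, and $g(\tilde A)=\gpp(\tilde A)\le2+2/\epsilon$.
\end{proposition}

\begin{proof}
The determinant is unchanged, and the leading minor of order $j<n$ is multiplied by $1+\epsilon2^{j-1}$. Let $s=(1+\epsilon2^{j-1})^{-1}$ and $c_\ell=2^{j-\ell}s$ for $\ell\le j$. For $i>j$, add to row $i$ of $\tilde A$ the first $j$ rows with coefficients $c_1,\dots,c_j$. In column $\ell\le j$ of $\tilde AU^{-1}$, this combination equals
\[
-1+c_\ell-(c_{\ell+1}+\dots+c_j)+\epsilon c_1=-1+s+\epsilon2^{j-1}s=0 .
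\]
It is therefore row $i$ after $j$ steps of elimination. The multipliers of step $j$ all equal $-c_j=-s\in(-1,0)$, and the entries of the row have magnitude at most $1+\sum_\ell c_\ell+\epsilon c_1\le2+2/\epsilon$. Finally, $\|\tilde A\|_{\max}\ge1$.
\end{proof}

For general matrices, the first row is not enough. If $W$ is Wilkinson's matrix, no change to the first row of $1\oplus W$ affects $S_1=W$. We use random perturbations instead. It is known that a random term of rank $r$ can repair $r$ small singular values \cite{PZ,SS,SGG}, and we include a short proof of the crude version that we need.

\begin{lemma}\label{lem:add}
Let $B\in\mathrm{GL}_j(\R)$, $\tau>0$, $\theta\ge1$, and let $G,H\in\R^{j\times r}$ be independent Gaussian matrices. Outside an event of probability at most $4.7\sqrt r/\theta$, the bounds $\|G\|_2,\|H\|_2\le\theta$ imply
\[
\|(B+\tau GH^T)^{-1}\|_2\le6\theta^6\big(\tau^{-1}+\sigma_{r+1}(B^{-1})\big).
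\]
\end{lemma}

\begin{proof}
Suppose first that $r\le j$. By orthogonal invariance, we may take $B=\operatorname{diag}(\Sigma_1,\Sigma_2)$, where $\Sigma_2$ holds the $r$ smallest singular values. Partition the rows of $G$ and $H$ accordingly, and put
\[
u=\tau^{-1}+\|\Sigma_1^{-1}\|_2,\qquad F=\tau^{-1}I+H_1^T\Sigma_1^{-1}G_1,\qquad K=H_2^T+FG_2^{-1}\Sigma_2 .
\]
The inverse of a fixed $r\times r$ matrix plus a Gaussian matrix has norm greater than $\theta$ with probability at most $2.35\sqrt r/\theta$ \cite[Theorem 3.3]{SST}. As $H_2$ is independent of $FG_2^{-1}\Sigma_2$, we may assume $\|G_2^{-1}\|_2,\|K^{-1}\|_2\le\theta$.

Let $(B+\tau GH^T)x=y$ with $\|y\|_2\le1$, and put $z=\tau H^Tx$. Then
\[
z=G_2^{-1}(y_2-\Sigma_2x_2),\qquad x_1=\Sigma_1^{-1}(y_1-G_1z),\qquad Kx_2=FG_2^{-1}y_2-H_1^T\Sigma_1^{-1}y_1 .
\]
Since $\|F\|_2\le\theta^2u$, we have $\|x_2\|_2\le2\theta^4u$. Since $\|\Sigma_1^{-1}\|_2\|\Sigma_2\|_2\le1$, we have $\|x_1\|_2\le2\theta^2u+\theta^2\|x_2\|_2$. Hence $\|x\|_2\le6\theta^6u$.

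If $r>j$, condition on the last $r-j$ columns of $G$ and $H$ and absorb their contribution into $B$. The case $r=j$ then applies, because the argument never inverts $\Sigma_2$.
\end{proof}

\begin{theorem}\label{thm:instance}
Let $A\in\R^{n\times n}$, $\|A\|_{\max}=1$, have nonzero leading principal minors. Let $1\le r<n$ and $\omega_r=\max_{0\le j<n}\sigma_{r+1}(\Pi_j)$, with $\Pi_j$ as in \eqref{eq:proj}.
\begin{enumerate}
\item[(i)] If $\operatorname{rank}E\le r$ and $\|E\|_{\max}\le1$, then
\[
g(A+E)\ge\max_j\frac{\sigma_{r+1}(S_j)}{2n}\ge\frac{\omega_r}{2n\|A^{-1}\|_2}.
\]
\item[(ii)] Let $\epsilon,\delta\in(0,1)$, $\theta=10n^2/\delta$, and $\tau=\epsilon/(\theta^2\sqrt n)$. Let $E=\tau GH^TA$ for independent Gaussian $G,H\in\R^{n\times r}$. With probability at least $1-\delta$,
\[
\|E\|_{\max}\le\epsilon\qquad\text{and}\qquad g(A+E)\le\theta^9(\epsilon^{-1}+\omega_r).
\]
\end{enumerate}
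\end{theorem}

\begin{proof}
We mark quantities belonging to $A+E$ with a tilde. For (i), we may assume that $g(A+E)$ is finite. Partition $A$ after $j$ rows and columns. For $z\in\R^{n-j}$, let $x=(-A_{11}^{-1}A_{12}z,\,z)$, so that $Ax=(0,S_jz)$. If $Ex=0$, then applying $\tilde\Pi_j$ to $(A+E)x=(0,S_jz)$ gives $\tilde S_jz=S_jz$. Thus $\tilde S_j-S_j$ has rank at most $r$, and
\[
n\|\tilde S_j\|_{\max}\ge\|\tilde S_j\|_2\ge\sigma_{r+1}(S_j)\ge\sigma_{r+1}(\Pi_j)/\|A^{-1}\|_2 .
\]
As $\|A+E\|_{\max}\le2$, this proves (i).

For (ii), Markov's inequality gives $\|G\|_2,\|H\|_2\le\theta$ except with probability $2n/\theta$. In that case $\|E\|_{\max}\le\tau\theta^2\sqrt n=\epsilon$. For $1\le j<n$, let $Q$ be an orthonormal basis of the span of the first $j$ columns of $A$, and let $B$ consist of its first $j$ rows. Then $I-\Pi_j=QB^{-1}(I_j\ \ 0)$, so $\sigma_{r+1}(B^{-1})\le1+\omega_r\le2\omega_r$.

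The corresponding span for $A+E$ is the range of $\tilde Q=Q+\tau G(Q^TH)^T$, where $Q^TH$ is Gaussian and $\|\tilde Q\|_2\le2$. Lemma \ref{lem:add}, applied to the first $j$ rows of $\tilde Q$, gives
\[
\|I-\tilde\Pi_j\|_2\le12\theta^6(\tau^{-1}+2\omega_r).
\]
The total failure probability over all $j$ is at most $(2n+4.7n^{3/2})/\theta\le\delta$. The matrix $A+E$ is invertible because $\tau\theta^2<1$, and $g(A+E)\le\sqrt n\max_j\|\tilde\Pi_j\|_2\le\theta^9(\epsilon^{-1}+\omega_r)$.
\end{proof}

The random perturbation in (ii) is thus optimal among perturbations of its rank and size, up to a factor polynomial in $n$, $1/\epsilon$, $1/\delta$, and $\|A^{-1}\|_2$. It is a left multiplication, so applying it to both sides of $Ax=b$ leaves the solution unchanged. The proof also bounds the multipliers, which are entries of the matrices $-\tilde\Pi_j$. For a partially pivoted matrix, Equation \eqref{eq:proj} gives
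\begin{equation}\label{eq:omega}
\omega_r\le n\,\sigma_{r+1}(L^{-1}).
\end{equation}
A Higham$^2$ matrix has $L+L^T=3I-\mathbf 1\mathbf 1^T$, and hence $\sigma_2(L^{-1})\le2/3$. All of its growth lies in a single direction, which explains why rank one suffices.

\section{Maximal Determinants \& the Surviving Growth}\label{sec:det}

Here we determine how fast growth can proceed in $k$ directions at once. We bound it by a maximal determinant (Lemma \ref{lem:det}), find the asymptotics of that determinant (Theorem \ref{thm:beta}), and show that the resulting rate is attained (Theorem \ref{thm:main}, Corollary \ref{cor:linear}).

Let $h_k(m)$ be the largest absolute determinant of an $m\times m$ matrix with entries in $[-1,1]$ that vanishes above its $k$th superdiagonal. Direct sums give $h_k(m+m')\ge h_k(m)h_k(m')$, so Fekete's lemma lets us define
\[
\beta_k=\lim_{m\to\infty}h_k(m)^{1/m}=\sup_{m\ge1} h_k(m)^{1/m}.
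\]
Clearly $1\le\beta_1\le\beta_2\le\cdots$.

\begin{lemma}\label{lem:det}
We have $\beta_k^2\le(k+1)^{k+1}/k^k<e(k+1)$. Moreover, for $L\in\mathcal L_n$ and $k\le n$,
\begin{equation}\label{eq:sing}
\sigma_1(L^{-1})\cdots\sigma_k(L^{-1})\le\binom nk\beta_k^{\,n-k},\qquad\text{and so}\qquad\sigma_k(L^{-1})\le n\beta_k^{\,n/k}.
\end{equation}
\end{lemma}

\begin{proof}
Take a matrix attaining $h_k(m)$ and multiply its $(i,j)$ entry by $t^{i+k-j}$, where $0<t<1$. This multiplies the determinant by $t^{km}$ and leaves every row with squared norm at most $(1-t^2)^{-1}$. Hadamard's inequality gives $\beta_k^2\le t^{-2k}(1-t^2)^{-1}$, and we take $t^2=k/(k+1)$.

By Jacobi's identity, a minor of $L^{-1}$ of order $k$ is, up to sign, the determinant of a matrix obtained from $L$ by deleting $k$ rows and $k$ columns. That matrix vanishes above its $k$th superdiagonal. The $k$th compound of $L^{-1}$ therefore has entries of magnitude at most $\beta_k^{n-k}$. Its order is $\binom nk$, and its norm is the product in \eqref{eq:sing}.
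\end{proof}

For $k=1$ the lemma gives Wilkinson's rate $2$. The constant $(k+1)^{k+1}/k^k$ also appears in the work of Beaucoup, Borwein, Boyd, and Pinner \cite{BBBP1}, who use Jensen's formula to bound the smallest roots of a power series with coefficients in $[-1,1]$. Their setting corresponds to Toeplitz $L$, and our example for $k=2$ below is of the kind studied in \cite{BBBP2}. With block Toeplitz matrices, the bound turns out to be asymptotically exact.

\begin{theorem}\label{thm:beta}
As $k\to\infty$, $\beta_k=(1+o(1))\sqrt{ek}$. In addition, $2.44\le\beta_2\le\sqrt{27}/2$.
\end{theorem}

\begin{proof}
The upper bounds are in Lemma \ref{lem:det}. Let $\mathcal H=\{2^a12^{a'}:a,a'\ge0\}$. Every $m\in\mathcal H$ is the order of a Hadamard matrix $H_m$. The ratios of consecutive elements of $\mathcal H$ tend to one, since $\log12/\log2$ is irrational.

Take $M,M_1,\dots,M_M,N\in\mathcal H$ and put $b=MM_1\cdots M_MN$. Number the pairs $(c,s)$ with $c\in[M]$ and $s\in[M_c]$ lexicographically by $j=1,2,\dots$. For the $j$th pair, let
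\[
p_j=\frac1{MM_c},\qquad w_j=H_Me_c\otimes H_{M_c}e_s,\qquad B_j=w_jw_j^T\otimes H_{bp_j}.
\]
Each $B_j$ is a $b\times b$ matrix of signs. The spaces $V_j=w_j\otimes\R^{bp_j}$ form an orthogonal decomposition of $\R^b$. The matrix $B_j$ annihilates $V_i$ for $i\ne j$, and acts on $V_j$ as $\lambda_j=\sqrt{b/p_j}$ times an orthogonal map.

Let $Z$ be the $T\times T$ lower shift matrix and $L=I-\sum_jZ^j\otimes B_j\in\mathcal L_{bT}$. On $\R^T\otimes V_j$, the matrix $L$ splits by residues modulo $j$ into $j$ block bidiagonal matrices, each with at least $\lfloor T/j\rfloor$ diagonal blocks. The lower left block of the inverse of each is an orthogonal map times a number at least $\lambda_j^{T/j-2}$. For large $T$, this space therefore contributes $jbp_j$ singular values of $L^{-1}$ that are at least $\lambda_j^{T/j-2}$. Put $k=b\sum_jjp_j$ and let $T\to\infty$ in \eqref{eq:sing}. We obtain
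\[
\beta_k^2\ge\prod_j\lambda_j^{2p_j}=bM(M_1\cdots M_M)^{1/M},\qquad\text{while}\qquad k\le\frac bM\sum_{c=1}^M(M-c+1)M_c,
\]
the latter because $j\le M_1+\dots+M_c$ for the pair $(c,s)$.

Given $\delta>0$, take $R$ so large that we may choose each $M_c\in\mathcal H$ with $R\le(M-c+1)M_c\le(1+\delta)R$. Then
\[
\frac{\beta_k^2}{k}\ge\frac{M}{(1+\delta)(M!)^{1/M}} .
\]
As $N$ runs through $\mathcal H$, the ratios of consecutive values of $k$ tend to one. By monotonicity, the same lower bound holds for $\liminf_k\beta_k^2/k$. It tends to $e$ as $\delta\to0$ and $M\to\infty$.

For $k=2$, let $L\in\mathcal L_n$ be the Toeplitz matrix whose first column holds the coefficients of
\begin{align*}
&(1-2z+2.44z^2)(1+z+.56z^2-.32z^3-1.01z^4-.75z^5-.03z^6+.77z^7+.62z^8+.3z^9)\\
&\qquad=1-z+z^2+z^3+.9964z^4+.4892z^5-.9944z^6\\
&\qquad\qquad-z^7-.9932z^8+.9388z^9+.9128z^{10}+.732z^{11}.
\end{align*}
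This polynomial vanishes at $1/w$, where $w=1+1.2\,\mathrm i$. For $\alpha\in\mathbb C$, let $x=(\operatorname{Re}(\alpha w^j))_{j=0}^{n-1}$. Then $Lx$ is supported on the first eleven coordinates and has norm $O(|\alpha|)$, whereas the last two coordinates of $x$ have norm at least a constant times $|\alpha||w|^n$. So $\sigma_2(L^{-1})$ is at least a constant times $|w|^n$, and \eqref{eq:sing} gives $\beta_2\ge|w|^2=2.44$.
\end{proof}

A large determinant does not by itself make all $k$ singular values large. The remaining step is to share the growth equally among the $k$ directions.

\begin{theorem}\label{thm:main}
Fix $r\ge1$, and let $\epsilon=\epsilon(n)\in(0,\frac12]$ satisfy $\log(1/\epsilon)=o(n)$. Then
\[
\lim_{n\to\infty}\Gamma_r(n,\epsilon)^{1/n}=\gamma_r:=\beta_{r+1}^{1/(r+1)}.
\]
In particular, $1.562<\gamma_1<1.612$, and $\gamma_r^{\,r+1}\sim\sqrt{er}$ as $r\to\infty$.
\end{theorem}

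\begin{proof}
Let $k=r+1$. Theorem \ref{thm:instance}(ii) with $\delta=\frac12$, together with \eqref{eq:omega} and \eqref{eq:sing}, gives
\begin{equation}\label{eq:upper}
\Gamma_r(n,\epsilon)\le(20n^2)^9\big(\epsilon^{-1}+n^2\beta_k^{\,n/k}\big).
\end{equation}

For the lower bound, say that $C\in\R^{k\times k}$ \emph{has cost} $m\ge k$ if it is the lower left corner of $L^{-1}$ for some $L\in\mathcal L_{m+k}$ whose first $k$ rows and last $k$ columns are those of the identity. Equivalently, there is a recurrence with $k$ inputs and $m$ further terms, each a combination of earlier terms with coefficients in $[-1,1]$, whose last $k$ terms do not use one another and equal $C$ times the inputs. Composing recurrences shows that costs add under products. Every matrix with entries in $[-1,1]$, and so every orthogonal matrix, has cost $k$.

Suppose that $C$ is invertible and has cost $m\le n-k$. Replace the last $k$ columns of $L$ by $e_1,\dots,e_k$. The first $m$ steps of elimination on this matrix take their multipliers from $L$, and by \eqref{eq:proj} they leave the Schur complement $C$. Permuting the last $k$ rows makes the matrix partially pivoted, and a direct sum with an identity matrix gives it order $n$. By Theorem \ref{thm:instance}(i),
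\begin{equation}\label{eq:lower}
\Gamma_r(n,\epsilon)\ge\sigma_k(C)/(2n).
\end{equation}

The determinant is affine in each entry, so $h_k(m)$ is attained with all permitted entries equal to $\pm1$. After changing the signs of columns, the $k$th superdiagonal consists of ones. For $m\ge k$, this matrix is the lower left $m\times m$ corner of an $L\in\mathcal L_{m+k}$ as above. By Jacobi's identity, some $C$ of cost $m$ has $|\det C|=h_k(m)$.

Let $\Sigma$ be the diagonal matrix of singular values of $C$, and let $P$ be the permutation matrix of a $k$-cycle. By the singular value decomposition, $P\Sigma$ has cost $m+2k$. Therefore
\[
(P\Sigma)^k=h_k(m)\,I
\]
has cost $k(m+2k)$. Taking $m=\lfloor n/k\rfloor-2k-1$ and applying \eqref{eq:lower} to this matrix gives $\Gamma_r(n,\epsilon)\ge\beta_k^{\,n/k-o(n)}$. The last assertions follow from Theorem \ref{thm:beta}.
\end{proof}

\begin{corollary}\label{cor:linear}
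As $r\to\infty$, uniformly in $n>r$ and $\epsilon\in(0,\frac12]$,
\[
\log\Gamma_r(n,\epsilon)=(1+o(1))\frac{n\log r}{2r}+O\Big(\log\frac n\epsilon\Big).
\]
If $r=r(n)$ and $1/\epsilon=n^{O(1)}$, then $\Gamma_r(n,\epsilon)=n^{O(1)}$ if and only if $r=\Omega(n)$.
\end{corollary}

\begin{proof}
The upper bounds follow from \eqref{eq:upper} and Lemma \ref{lem:det}. Let $K$ be the least element of $\mathcal H$ greater than $r$, so that $K\le2r$ and $K=(1+o(1))r$. Applying \eqref{eq:lower} to $H_K^{\lfloor n/K\rfloor-1}$ gives
\[
\Gamma_r(n,\epsilon)\ge\Gamma_{K-1}(n,\epsilon)\ge K^{n/(2K)-1}/(2n)
\]
when $n\ge2K$. For smaller $n$, the last expression is less than one and is still a lower bound. This proves the first claim. For the second, note that $n\log K/(K\log n)\to\infty$ along any sequence with $K=o(n)$.
\end{proof}

\section{Pivoting After the Perturbation}\label{sec:pp}

Here we apply partial pivoting to $A+E$ itself. Elimination amplifies $E$, so even a tiny perturbation can change many pivots, and the estimates of Section \ref{sec:det} no longer apply. We prove an upper bound (Theorem \ref{thm:ppupper}), construct a recurrence whose growth tolerates faults (Lemma \ref{lem:faults}), and use it to prove a lower bound (Theorem \ref{thm:pplower}). Rows keep their original labels, and $\|\cdot\|_\infty$ of a matrix is its largest absolute row sum.

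The upper bound removes the direction of largest growth at regular intervals. Its analysis follows the pattern of the greedy zeroing game of Dietz and Sleator \cite{DS}.

\begin{theorem}\label{thm:ppupper}
Let $A\in\mathrm{GL}_n(\R)$, $\|A\|_{\max}=1$, $1\le r<n$, and $0<\epsilon\le\frac12$. There is a matrix $E$ with at most $r$ nonzero columns and $\|E\|_{\max}\le\epsilon$ such that
\[
\gpp(A+E)\le\sqrt n\Big(\frac{2\sqrt n}\epsilon\Big)^{1+\log r}\exp\bigg(\frac n{r+1}\sum_{k=1}^{r+1}\frac{\log(k+1)}k\bigg).
\]
\end{theorem}

\begin{proof}
Mark $r$ columns that split the others into runs of length at most $n/(r+1)$. We perturb each marked column when elimination reaches it, which does not affect the earlier projections $\Pi_j$. Let $\psi_k(j)^k$ be the largest absolute minor of order $k$ of $\Pi_jX$, over all $X\in[-1,1]^{n\times k}$. The growth factor is at most $\max_j\psi_1(j)$. Hadamard's inequality gives $\psi_k(j)\le\sqrt n\,\psi_1(j)$, and in particular $\psi_k(0)\le\sqrt n$.

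Let $a$ be column $j$ of the perturbed matrix, $v=\Pi_{j-1}a$, and $i$ the pivot row, so that $|v_i|=\|v\|_\infty$. A minor of $\Pi_jX$ on a set of rows $S$ vanishes if $i\in S$. Otherwise, it is $\pm1/v_i$ times the minor of $\Pi_{j-1}(a\ \ X)$ on the rows $S\cup\{i\}$. Expanding along the first column gives
\begin{equation}\label{eq:free}
\psi_k(j)\le(k+1)^{1/k}\psi_k(j-1).
\end{equation}

If column $j$ is marked, choose a sign vector $x$ with $\|\Pi_{j-1}x\|_\infty=\psi_1(j-1)$. Choose $\epsilon'\in[\frac34\epsilon,\epsilon]$ so that adding $\pm\epsilon'x$ to the column keeps the matrix invertible. This excludes at most two values. For one of the two signs, $|v_i|\ge\frac34\epsilon\,\psi_1(j-1)$. Since $\|a\|_\infty\le\frac32$, for $k<n$ we get
\begin{equation}\label{eq:marked}
\psi_k(j)^k\le\frac{2\,\psi_{k+1}(j-1)^{k+1}}{\epsilon\,\psi_1(j-1)}\le\frac{2\sqrt n}\epsilon\,\psi_{k+1}(j-1)^k .
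\end{equation}
Now start from $\psi_1(j)$ and work backwards to step zero, using \eqref{eq:free} at unmarked columns and \eqref{eq:marked} at marked ones. Each $k\le r+1$ is used for at most one run, and $\sum_{k\le r}1/k\le1+\log r$.
\end{proof}

For the lower bound, fix $r\ge1$. Let $d$ be the least integer with $d\ge2r$ and $2^{d-r}>d^r$, so that $d=O(r\log2r)$, and put
\[
q=20d,\qquad\lambda=2^{32},\qquad b=2\lambda q^2 .
\]
Our matrix will simulate a recurrence $y_t=\lambda M_ty_{t-1}$ in $\R^q$. A changed pivot forces a coordinate of some $y_t$ to vanish and discards an equation. Call a family of sets $P_t,J_t\subseteq[q]$, $t\in[T]$, \emph{admissible} if, for all $t$,
\[
|P_t|\le2d\qquad\text{and}\qquad0\le D_t:=\sum_{\tau\le t}\big(|P_\tau|-|J_\tau|\big)\le2r .
\]
With $D_0=0$, these conditions give $|J_t|=|P_t|+D_{t-1}-D_t\le3d$.

\begin{lemma}\label{lem:faults}
For every $T\ge1$, there are $M_1,\dots,M_T\in[-1,1]^{q\times q}$ with the following property. For every admissible family, the space of $y=(y_0,\dots,y_T)$ satisfying
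\begin{equation}\label{eq:faults}
(y_t)_i=0\quad(i\in P_t),\qquad\quad(y_t-\lambda M_ty_{t-1})_i=0\quad(i\notin J_t)
\end{equation}
for all $t\in[T]$ has a subspace of dimension $r+1$ on which $\|y_0\|_2\le2^{-T}\|y\|_2$.
\end{lemma}

\begin{proof}
Choose the entries of the $M_t$ independently and uniformly from $[-1,1]$. For an admissible family, delete the unknowns that \eqref{eq:faults} sets to zero, and let $C$ be the matrix of the remaining equations. In layer $t\ge1$ it has $q-|J_t|$ rows and $q-|P_t|$ columns. In layer zero it has $q$ columns.

We first find one large maximal minor. In each layer $t\ge1$, match $u_t=2d+D_t-|P_t|$ of the rows to columns of the same layer through the constant entries $1$. This is possible because $0\le u_t\le3d\le q-|P_t|-|J_t|$. It leaves $q-2d-D_{t-1}$ rows in layer $t$ and at least that many columns in layer $t-1$. Match these rows to such columns through entries of $-\lambda M_t$.

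The minor $f$ on the matched columns is affine in each random variable. The constant entries lie in distinct rows and columns, so each monomial of $f$ comes from a single permutation, and a monomial of degree $\ell$ has coefficient $\pm\lambda^\ell$. Take a monomial of the largest degree $\ell$. Our matching shows that $\ell\ge(q-3d)T\ge\frac34qT$. Conditioning on the variables outside this monomial does not change its coefficient. For $\xi$ uniform on $[-1,1]$, we have $\mathbb E|\alpha\xi+\alpha'|^{-1/2}\le2|\alpha|^{-1/2}$. Integrating one variable at a time therefore gives
\[
\mathbb E|f|^{-1/2}\le(2/\sqrt\lambda)^\ell\le2^{-11qT},\qquad\text{and so}\qquad\mathbb P\big(|f|<2^{16qT}\big)\le2^{-3qT}.
\]
There are at most $2^{2qT}$ families. We may thus fix the $M_t$ so that, for every admissible family, $\det(CC^T)^{1/2}\ge|f|\ge2^{16qT}$.

Next, consider a maximal minor of $C$ that uses at most $3r$ columns from layer zero. Let $\mu=\lambda\sqrt q$. Multiply the columns in layer $t$ by $\mu^t$ and the rows in layer $t$ by $\mu^{-t}$. Every row now has norm at most $\sqrt2$. The minor has been divided by $\mu^{\ell'}$, where
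\[
\ell'=\sum_{t=0}^{T-1}\big(\#\{\text{its columns in layers}\le t\}-\#\{\text{rows in layers}\le t\}\big)\le\sum_{t=0}^{T-1}(3r-D_t)\le3rT .
\]
From $r\le d/2$ and $d^r<2^d$ we get $\mu^{3r}\le2^{3q}$. By Hadamard's inequality, the original minor has magnitude at most $2^{qT/2}\mu^{3rT}\le2^{4qT}$.

Let $Q$ be an orthonormal basis of $\ker C$, which has dimension $q-D_T$. Let $Q_0$ consist of its rows in layer zero, and put $h=q-D_T-r\ge q-3r$. For a set $S$ of $q-D_T$ rows of $Q$, let $\nu(S)$ be the number that lie in layer zero. Jacobi's identity gives
\[
|\det Q_{S,:}|=|\det C_{:,S^c}|\,/\det(CC^T)^{1/2},
\]
which is at most $2^{-12qT}$ whenever $\nu(S)\ge h$. By the Cauchy--Binet formula,
\[
\det(I+zQ_0^TQ_0)=\sum_S(1+z)^{\nu(S)}(\det Q_{S,:})^2 .
\]
Comparing coefficients of $z^h$ gives $\sigma_h(Q_0)^{2h}\le2^{2qT}\,2^q\,2^{-24qT}$, so $\sigma_h(Q_0)\le2^{-T}$. The right singular vectors of $Q_0$ with indices $h,\dots,h+r$, multiplied by $Q$, span the required subspace.
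\end{proof}

It remains to design a matrix on which a small perturbation of rank $r$ can produce only admissible faults.

\begin{theorem}\label{thm:pplower}
There is an absolute constant $c>0$ such that, for all $1\le r<n$, some $A\in\mathrm{GL}_n(\R)$ with $\|A\|_{\max}=1$ satisfies
\[
\gpp(A+E)\ge\frac1{10n^{3/2}}\exp\Big(\frac{cn}{(r\log2r)^3}\Big)
\]
for every $E$ with $\operatorname{rank}E\le r$ and $\|E\|_\infty\le c/(r\log2r)^2$. This holds however ties are broken, and $A$ may be taken to be partially pivoted.
\end{theorem}

\begin{proof}
Let $T=\lfloor n/(2bq+q)\rfloor$. It suffices to prove that $\gpp(A+E)\ge2^T/(5n^{3/2})$ whenever $\operatorname{rank}E\le r$ and $\|E\|_\infty\le1/(10b)$. We may assume $T\ge1$. Take the $M_t$ from Lemma \ref{lem:faults}, put $m=Tbq$, and identify $[m]$ with the triples $(t,s,i)\in[T]\times[b]\times[q]$ in lexicographic order. We call $t$ the layer. Define a matrix $A_1$ with $m$ columns by letting $A_1x$, for $x$ with blocks $x_{t,s}\in\R^q$, consist of
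\[
y_t=\frac1q\sum_{s=1}^bx_{t,s}\quad(\text{\emph{guard} rows}),\qquad\quad x_{t,s}-\frac{M_ty_{t-1}}{2q}\quad(\text{\emph{main} rows}),
\]
where $y_0=0$. Adding $M_t/(2q)$ times the guard entries of layer $t-1$ to the main entries of layer $t$ recovers $x$. This defines a left inverse $K$ of $A_1$ with $\|K\|_{\max}=1$ and $\|K\|_\infty\le\frac32$. Let
\[
A=\begin{pmatrix}A_1&I\\0&K\end{pmatrix}\oplus I,
\]
where the last summand brings the order to $n$. This matrix is invertible because $KA_1=I$. The argument below allows arbitrary tie-breaking, so the rows may afterwards be permuted to make $A$ partially pivoted.

We follow the first $m$ steps of partial pivoting on $A+E$, and write $\mathcal I$ for the set of their pivot rows. Vectors in $\R^m$ are extended by zeros.

\smallskip
\emph{Step 1: the location of the pivots.} The pivot column at step $j\le m$ is $v=(A+E)x$, where $x\ne0$ is supported on $[j]$ and $v$ vanishes on the earlier pivot rows. From $\|x\|_\infty\le\frac32\|Ax\|_\infty$ we obtain
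\begin{equation}\label{eq:small}
\|v\|_\infty\ge\tfrac56\|Ax\|_\infty>0,\qquad\|Ex\|_\infty\le\|v\|_\infty/(5b).
\end{equation}
The entry of $Ax$ in the pivot row therefore has magnitude at least $\frac23\|Ax\|_\infty$. In a main row of index greater than $j$, the magnitude is at most half of the largest guard entry. In the guard rows of later layers, and in the rows outside $A_1$, it is zero. So the pivot row is either a main row of index at most $j$, or a guard row of the current or an earlier layer.

Let $R_t$ be the set of main and guard rows in layers at most $t$. The first $tbq$ pivot rows lie in $R_t$. Within the first $m$ columns, the rows $R_t$ of $A$ have rank at most $tbq$, while the rows $\mathcal I$ of $A+E$ are independent. Hence
\begin{equation}\label{eq:count}
0\le|\mathcal I\cap R_t|-tbq\le r .
\end{equation}
In particular, at most $r$ rows of $R_t$ are chosen during the layers after $t$.

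\smallskip
\emph{Step 2: fewer than $d$ guard rows of layer $t$ are chosen during layer $t$.} Suppose otherwise, and let the first $d$ of them be $(t,i_1),\dots,(t,i_d)$, chosen at steps $j_1<\dots<j_d$. Scale the corresponding pivot columns $v^a=(A+E)x^a$ so that $\|v^a\|_\infty=1$. Their entries in these $d$ rows form a triangular matrix $V$ with $\|V\|_{\max}=1$ and $|\det V|=1$. We show that $V$ is too close to a matrix of rank $r$.

Write $E=GH^T$, where $G$ and $H$ have $r$ columns. Let $\mathcal I'\subseteq R_{t-1}$ be the pivot rows of the first $t-1$ layers, and let the subscript ${<}t$ select the columns of those layers. Each pair $(x^a_{<t},H^Tx^a)$ lies in the kernel of $(A_{\mathcal I',<t}\ \ G_{\mathcal I',:})$. This matrix has full row rank, because $(A+E)_{\mathcal I',<t}$ is invertible, so its kernel has dimension $r$. The vectors $u^a=M_ty^a_{t-1}/(2q)$ depend linearly on $x^a_{<t}$, and therefore span a space of dimension at most $r$. (For $t=1$ they vanish.) By \eqref{eq:small}, $\|u^a\|_\infty\le\frac35$.

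For $j=(t,s,i)\le j_a$, we have $x^a_j=u^a_i+v^a_j-(Ex^a)_j$, where the last two terms are taken in main row $j$. If $s_a$ is the middle coordinate of $j_a$, then each $i$ has either $s_a$ or $s_a-1$ such indices $j$. Summing over them and using \eqref{eq:small}, we find that the guard entries satisfy
\[
\Big|v^a_{(t,i)}-\frac{s_a}qu^a_i\Big|\le\frac1q\sum_{s:\,(t,s,i)\le j_a}|v^a_{(t,s,i)}|+\frac3{5q}+\frac1{5q}+\frac1{5b}.
\]
Among the steps of layer $t$ before $j_a$, at most $d-1$ chose a guard row of layer $t$, and at most $r$ chose a row of $R_{t-1}$. So at most $d+r$ main rows of layer $t$ with index at most $j_a$ are still unchosen, and $v^a$ vanishes on the others.

It follows that $V$ is a matrix of rank at most $r$ plus a matrix whose columns have $1$-norm at most $(2d+r)/q\le\frac18$. Thus $\sum_{i>r}\sigma_i(V)^2\le d/64\le(d-r)/4$. Since $\sigma_1(V)\le d$, the inequality of arithmetic and geometric means gives $1=|\det V|\le d^r2^{-(d-r)}$, contrary to the choice of $d$.

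\smallskip
\emph{Step 3: the faults are admissible.} Let $P_t$ be the set of $i$ for which guard row $(t,i)$ lies in $\mathcal I$. By Steps 1 and 2, $|P_t|\le d+r\le2d$. Let $n_t$ be the number of main rows $(t,s,i)$ of layer $t$ outside $\mathcal I$, and let $J_t$ be the set of their last coordinates. Equation \eqref{eq:count} says that $0\le\sum_{\tau\le t}(|P_\tau|-n_\tau)\le r$.

If main rows $(t,s,i)$ and $(t,s',i)$ both lie outside $\mathcal I$, then $e_{(t,s,i)}-e_{(t,s',i)}$ is in the kernel of $A_{\mathcal I,[m]}$. That kernel has dimension at most $r$, because $(A+E)_{\mathcal I,[m]}$ is invertible. Hence $\sum_t(n_t-|J_t|)\le r$, and the family $(P_t,J_t)$ is admissible.

\smallskip
\emph{Step 4: growth.} Given a solution $y$ of \eqref{eq:faults}, in which $y_0$ need not vanish, set $x_{t,s}=M_ty_{t-1}/(2q)$. Then $\frac1q\sum_sx_{t,s}=\lambda M_ty_{t-1}$, which agrees with $y_t$ outside $J_t$. For each $i\in J_t$, adjust one fixed coordinate $(t,s,i)$ of $x$ whose main row is outside $\mathcal I$, so that agreement holds there too. The resulting $x$ depends linearly on $y$. The guard entries of $Ax$ are $y_1,\dots,y_T$. On $\mathcal I$, the vector $Ax$ vanishes except in main rows of layer one, where its entries are entries of $M_1y_0/(2q)$.

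The subspace given by Lemma \ref{lem:faults} has dimension $r+1$, so it contains a unit vector $y$ for which $Ex=0$. The vector $w=Ax=(A+E)x$ then has $\|w\|_\infty\ge1/(2\sqrt n)$, while its entries on $\mathcal I$ have magnitude at most $2^{-T}$. Let $W=I-\Pi_m$, where $\Pi_m$ is the projection for $A+E$. We have $Ww=w$, and the columns of $W$ outside $\mathcal I$ vanish. Therefore $\|W\|_\infty\ge2^T/(2\sqrt n)$.

Because of the identity block beside $A_1$, every nonzero column of $W$ appears as a column of $WA$. Consequently,
\[
0.9\,\|W\|_\infty\le\|W(A+E)\|_\infty=\|(A+E)-\Pi_m(A+E)\|_\infty\le2.2\,n\,\gpp(A+E),
\]
which gives $\gpp(A+E)\ge2^T/(5n^{3/2})$.
\end{proof}

For fixed $r$ and perturbations with entries of size $n^{-2}$, say, Theorems \ref{thm:ppupper} and \ref{thm:pplower} place the logarithm of the worst surviving growth, for large $n$, between constant multiples of $n/(r\log2r)^3$ and $n\log^2(2r)/r$. We have not determined the correct power of $r$ in this setting, nor a closed form for $\gamma_1$ when the row order is kept. The constant $c$ in Theorem \ref{thm:pplower} is very small, and neither it nor the polynomial factor in Theorem \ref{thm:instance} has been optimized.

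\end{document}
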